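# From Counterfactuals to Secrets: Near-Linear Reconstruction from Hamming Nearest-Neighbor Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A service that returns the stored record closest to a query gradually discloses its database. Prabhu and Woodruff formalized this as Mastermind with multiple secrets: recover a hidden set of $n$ points in $\{0,1\}^d$ from an oracle that returns a nearest hidden point. The best previous query bound is quasipolynomial. We give a randomized polynomial-time algorithm that makes $O(n\log^2 n)$ queries in every dimension, even when ties are broken adversarially. Since $\Omega(n\log n)$ queries can be necessary, this determines the query complexity up to one logarithmic factor. The algorithm resembles the extraction of decision trees through counterfactual explanations: each probe either reveals a new piece of the target or certifies a region, and the features changed in an answer indicate where to branch. We also show that $O(nd\log n)$ queries suffice deterministically, and that no deterministic bound can be independent of $d$.

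## 1 Introduction

Many services answer a request with the closest item they hold. Similarity search and decoding work this way. So do counterfactual explanations, which show a rejected applicant the nearest accepted profile. Each answer exposes one item, and the operator may hope that items surrounded by others remain out of reach.

Prabhu and Woodruff [2024] turned this into a query problem. A set $H\subseteq\{0,1\}^d$ of $n$ *secrets* is hidden, and a query $q\in\{0,1\}^d$ is answered by a secret at minimum Hamming distance from $q$. They recovered $H$ with $\exp(\tilde O(\sqrt{d\log n}))$ queries. A recent preprint [arXiv:2612.13902] lowers this to a quasipolynomial bound. These results leave open whether polynomially many queries suffice. The answer depends on the domain: in the Euclidean ball, even two secrets require $\exp(\Omega(d))$ queries [Black and So, 2026].

We settle the question with the following contributions:

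- We introduce the Ray Reconstruction Attack (RRA), which recovers $H$ with high probability from $O(n\log^2 n)$ queries, independently of $d$.
- We prove a lower bound of $\Omega(n\log n)$. For the task of finding one more secret when $n$ are known, the complexity is exactly $\Theta(n\log n)$.
- We remove the need to know $n$, and give a deterministic algorithm that certifies its output after $O(nd\log n)$ queries.
- We show that deterministic algorithms need $\Omega(\log d/\log\log d)$ queries already for $n=3$.

Thus the worst-case cost per secret is polylogarithmic in the number of secrets, however they are arranged.

## 2 Model Extraction, Hidden Sets and Competitive Analysis

**Counterfactuals and nearest neighbors.** Let $f$ be the classifier that accepts exactly $H$. At a rejected input, an optimal counterfactual explanation is a nearest secret. An accepted input is its own nearest secret. Our results therefore also bound the cost of extracting a classifier with $n$ positive inputs.

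**Two parallels with tree extraction.** The Tree Reconstruction Attack (TRA) of Khouna, Ferry and Vidal [2025] keeps a queue of regions. A query either certifies a region permanently or returns a counterfactual inside it. In the second case, TRA branches on the features that the counterfactual changed.

TRA's oracle can be confined to a chosen region, while ours cannot. Where TRA uses boxes, we use shortest paths leaving a known secret. Two unconstrained queries certify the relevant part of such a path. Branching on changed features has a different role here: it selects the first step of the path, which is how we overcome ties.

**Competitive analysis.** Following Khouna et al., we compare an attack with an omniscient one. Making the oracle exhibit every secret takes exactly $n$ queries if $H$ is known. Our bounds place the best randomized competitive ratio for this task between $\Omega(\log n)$ and $O(\log^2 n)$.

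## 3 Method

### 3.1 Problem Statement

Let $\Delta(x,y)$ be the set of coordinates on which $x$ and $y$ differ. Write $\rho(x,y)=|\Delta(x,y)|$ and $\rho(x,B)=\min_{y\in B}\rho(x,y)$. For $A\subseteq[d]$, the point $x\oplus A$ is obtained from $x$ by flipping the coordinates in $A$.

**Definition 3.1.** A *nearest-neighbor oracle* $\mathcal O$ for $H$ answers $q\in\{0,1\}^d$ with some $c\in H$ such that $\rho(q,c)=\rho(q,H)$. Its choice among tied secrets may depend on the entire past, including the random choices that the algorithm has already made.

**Definition 3.2.** The *ray* from $s$ with *clocks* $u\in[0,1]^d$ is the path from $s$ to its antipode that flips the coordinates in increasing order of their clocks. The *gain* of a nonempty set $B$ at a point $q$ of the ray is
$$g_B(q)=\rho(q,s)-\rho(q,B).$$
Let $s\in S\subseteq H$. The ray is *open for $S$* if it has a point $q$ with $g_S(q)\le 1$ and $g_H(q)>g_S(q)$. Otherwise it is *closed for $S$*. Its two *$S$-checkpoints* are its last point with $g_S\le0$ and its last point with $g_S\le1$.

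The checkpoints can be computed from $S$ alone, and they suffice to certify a ray.

**Lemma 3.3.** Every gain is nondecreasing along a ray. Moreover:

1. If a ray is open for $S$, one of its $S$-checkpoints is strictly closer to $H$ than to $S$.
2. If a ray is closed for $S$, it is closed for every $S'$ with $S\subseteq S'\subseteq H$.

### 3.2 Ray Reconstruction Attack algorithm

**Algorithm Overview.** RRA receives a bound $N\ge\max\{n,2\}$ and an error probability $\delta\in(0,1)$. It sets
$$L=\lceil\log_2N\rceil+5,\qquad \tau=\frac1{400L},\qquad \gamma=\frac{\tau}{32},\qquad K=\Big\lceil\frac1\gamma\ln\frac{2(N+1)}{\delta}\Big\rceil .$$
From each secret it finds, it draws $K$ rays and closes them. A *plain* trial draws a uniformly random ray. A *guided* trial first queries a noisy copy of the secret, then starts the ray along a feature on which the answer differs from that secret.

**Algorithm 1: Ray Reconstruction Attack (RRA)**

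```
S ← { O(0,…,0) }
while S contains an unprocessed secret s:
    repeat K times:
        R ← Trial(s)
        repeat
            query the two S-checkpoints of R; add both answers to S
        until neither answer is new
    mark s as processed
return S

Trial(s):
    draw independent uniform clocks u_1,…,u_d in [0,1]
    with probability 1/2:                      (guided; otherwise plain)
        put each coordinate in ξ independently with probability 1/32
        z ← s ⊕ {i : u_i ≤ τ} ⊕ ξ
        c ← O(z)
        if c ≠ s: draw j uniformly from Δ(s,c) and set u_j ← 0
    return the ray from s with clocks u
```

**Illustrative Example.** Let $d=2M$ with $M\ge2$, and view points as subsets of $[d]$. Suppose that the known secrets are the pairs $\{1,2\},\{3,4\},\dots$ and that the missing secret is $\emptyset$. Any nonempty query is at least as close to some pair as to $\emptyset$, so only the query $\emptyset$ forces a disclosure.

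A plain ray from a pair reaches $\emptyset$ with probability $1/\binom{2M}{2}$. Summed over all pairs, this is only $1/(2M-1)$.

Now consider a guided trial from $\{1,2\}$. With constant probability, $z$ loses coordinate 1 and contains another pair. The answer is then another pair, and $j\in\{1,2\}$ with probability $1/2$. In that case the ray reaches $\emptyset$ with probability $1/(2M-1)$. The sum over all pairs is now a constant.

**Theorem 3.4.** For every $d$, every $H\subseteq\{0,1\}^d$ of size $n\le N$ and every nearest-neighbor oracle, RRA returns $H$ with probability at least $1-\delta$. It makes at most
$$(3K+2)\,n=O\big(n\log N\,\log(N/\delta)\big)$$
queries and runs in time polynomial in $n$, $d$ and $K$.

With $N=n$ and $\delta=1/n$, this is $O(n\log^2n)$ queries.

**Query Selection Analysis.** For $\emptyset\ne S\subsetneq H$ and $s\in S$, let $p_s(S)$ be the probability that a trial from $s$ produces a ray open for $S$, minimized over the oracle's tie-breaking. Put $P(S)=\sum_{s\in S}p_s(S)$. RRA stops at $S$ with probability at most $e^{-KP(S)}$. There are exponentially many sets $S$, but few of them have a small value of $P$.

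**Proposition 3.5.** Every nonempty $S\subsetneq H$ satisfies $P(S)\ge\gamma$. For each integer $k\ge1$, at most $(n+1)^k$ such sets satisfy $P(S)<(k+1)\gamma$.

All proofs are in Appendix A. The idea is to follow a ray from a missing secret until a known secret catches up, and then to reverse the last step. The reversed step is nearly as likely for a plain ray from the known secret, unless the two secrets tie very early. Guided trials recover almost all of these early ties.

**Anytime Behavior.** At all times $S\subseteq H$, so an interrupted run reports no false secret. If $n$ is known, RRA can be repeated until $|S|=n$. This never errs and takes $O(n\log^2 n)$ queries in expectation.

## 4 Lower Bounds and Extensions

**Result 1. RRA is optimal up to one logarithmic factor.**

**Proposition 4.1.** Let $n$ be sufficiently large and $n\le2^{d-1}$. An algorithm that recovers every $n$-point set with probability at least $2/3$ needs $\Omega(\min\{n\log n,2^d\})$ queries. This holds even if it is given $n-1$ of the secrets.

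**Result 2. Finding one more secret costs $\Theta(n\log n)$ queries.** The matching upper bound is non-adaptive.

**Corollary 4.2.** Given a nonempty set $S$ and $\delta\in(0,1)$, one can sample a list of $O(|S|\log(2|S|)\log(2/\delta))$ points with the following property. For each $x\notin S$, with probability at least $1-\delta$ some listed point $q$ satisfies $\rho(q,x)<\rho(q,S)$.

If $x\in H$, the answer to such a query lies outside $S$.

**Result 3. Polynomial bounds need neither knowledge of $n$ nor randomness.**

**Corollary 4.3.** Suppose that $n\ge2$ is unknown.

1. A randomized algorithm, with probability at least $1-\delta$, returns $H$ after $O(n\log n\log(n/\delta))$ queries.
2. A deterministic algorithm with unrestricted running time always returns $H$ after $O(nd\log n)$ queries.

**Result 4. Dimension-free bounds do need randomness.**

**Proposition 4.4.** A deterministic algorithm that recovers every three-point set needs $\Omega(\log d/\log\log d)$ queries.

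## 5 Related Works

Prabhu and Woodruff [2024] introduced the problem. Their algorithm uses two rounds, and they show that polynomially many queries require $\Omega(\log\log d)$ rounds. They also obtain $O(nd)$ queries in a different model, where queries may use a third symbol. Black and So [2026] study other domains, including the Euclidean ball. The closest work is the quasipolynomial algorithm of [arXiv:2612.13902], which uses the same model as ours, with adversarial ties.

In model extraction, Khouna et al. [2025] treat tree models with region-constrained counterfactuals, and Otto et al. [2026] treat linear models. Mansouri et al. [2025] analyze learning from closest contrastive examples. We take the competitive viewpoint of Section 2 and the reveal-or-certify loop of our deterministic algorithm from Khouna et al., but use none of their theorems.

Several ingredients have earlier counterparts. Berbee et al. [1987] use random rays to discover the facets of a polyhedron, and Clarkson [1994] charges repeated tests to newly found objects. Tillich and Zémor [2000] study the boundaries of Hamming decoding regions under growing noise, through the Margulis–Russo formula. The coordinate count in Step 4 below is a leave-one-out argument in the spirit of Haussler, Littlestone and Warmuth [1994]. Our final union bound follows Karger's [1999] analysis of graph sampling, with a VC-dimension argument in place of cut counting. The use of the Steinitz lemma to find zero-sum subsets is standard; see Alon and Berman [1986].

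## 6 Conclusions and Discussion

A hidden subset of the hypercube can be recovered from a near-linear number of nearest-neighbor queries, in any dimension and under any tie-breaking rule. Neither adding features nor breaking ties adversarially offers more than polylogarithmic protection per record.

We have not closed the gap between $n\log n$ and $n\log^2n$. Results 1 and 2 show that one logarithm is inherent. The other comes from the union bound and may be avoidable. RRA is also highly adaptive, and our deterministic algorithm is efficient only in queries. Larger alphabets and weighted distances, both common in counterfactual explanations, are natural next cases.

## A Proofs

### A.1 Certifying a ray

**Proof of Lemma 3.3.** Each step increases $\rho(\cdot,s)$ by one and increases $\rho(\cdot,B)$ by at most one. Hence gains are nondecreasing.

For part 1, let $q$ witness that the ray is open, and put $a=g_S(q)\in\{0,1\}$. The last point with $g_S\le a$ comes no earlier than $q$. At that point, $g_H>a\ge g_S$.

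For part 2, suppose that $g_{S'}(q)\le1$. Then $g_S(q)\le g_{S'}(q)\le1$, so $g_H(q)=g_S(q)\le g_{S'}(q)$. ∎

### A.2 Reversing a ray

For $x\in H$, a secret $c$ is at least as close to $x\oplus A$ as $x$ is exactly when $A$ contains at least half of $\Delta(x,c)$. Let $D_x(A)$ be the largest value of $\rho(x,c)$ over such secrets $c$. It is nondecreasing in $A$.

**Lemma A.1.** If $A$ contains each coordinate independently with probability at most $1/16$, then $\Pr[D_x(A)\ge L]\le1/32$ and $\mathbb E\,D_x(A)\le L$.

*Proof.* The set $A$ contains at least half of a given $k$-element set with probability at most $2^k16^{-k/2}=2^{-k}$. Hence $\Pr[D_x(A)\ge k]\le\min\{1,N2^{-k}\}$. Taking $k=L$ gives the first claim. Summing over $k\ge1$ gives the second. ∎

Fix $\emptyset\neq S\subsetneq H$ and a nonempty $Y\subseteq H\setminus S$. For $x\in Y$, draw a ray from $x$ with independent uniform clocks $v$. The inequality $\rho(\cdot,x)<\rho(\cdot,S)$ holds at $x$ and fails at its antipode.

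The *exit* of $x$ is the step $q\to q'=q\oplus\{j\}$ at which the inequality first fails. Its *time* is $t=v_j$. The exit is *private* if $x$ is the unique point of $Y$ nearest to $q$. Put
$$\pi(S,Y)=\sum_{x\in Y}\Pr[\text{the exit of }x\text{ is private}].$$

**Lemma A.2.** $\displaystyle P(S)\ge\frac\tau4\Big(\pi(S,Y)-\frac{|Y|}8\Big).$

*Proof.*

**Step 1: the geometry of an exit.** Consider a possible exit $(x,q,j)$ and put $r=\rho(q,x)$. Assign to it the lexicographically first point $s\in S$ nearest to $q'$. Then
$$\rho(q',s)\le r+1\le\rho(q,S)\le\rho(q,s).$$
The outer two distances differ by exactly one. Therefore $s_j\ne q_j=x_j$ and $\rho(q,s)\in\{r+1,r+2\}$. Call the exit *tied* if $\rho(q,s)=r+2$. Call it an *early tie* if, in addition, $t<\tau$.

Every ray from $s$ through $q$ is open for $S$, because $g_S(q)\le(r+2)-(r+1)=1$ and $\rho(q,H)\le r<\rho(q,S)$.

**Step 2: a ray enters at each level at most once.** On a ray from $s$, call a step into a point $q$ an *entry of level $a$* if $q$ has a unique nearest point $x$ in $Y$, the step moves toward $x$, and $g_{\{x\}}(q)=a$.

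At such a point $g_Y(q)=a$, and every other point of $Y$ has gain below $a$. At the preceding point those gains are no larger, and the gain of $x$ is $a-2$. So $q$ is the first point of the ray with $g_Y\ge a$. A ray therefore has at most one entry of each level.

**Step 3: plain trials handle all exits except early ties.** Let $\alpha$ be the sum, over $x\in Y$, of the probability that the exit is private and is not an early tie.

Fix a private exit $(x,q,j)$ with assigned secret $s$. The ray from $x$ takes the step $q\to q'$ at time $t$ with density $t^r(1-t)^{d-1-r}$. If the exit is not tied, a plain ray from $s$ takes the step $q'\to q$ with the same density. If it is tied, the density is multiplied by $t/(1-t)$, which is at least $\tau$ when $t\ge\tau$.

The reversed step is an entry of level 1 or 2, and it determines $(x,q,j)$. By Step 2, a ray contains at most two such steps. By Step 1,
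$$\sum_{s\in S}\Pr[\text{a plain ray from }s\text{ is open for }S]\ \ge\ \frac{\tau\alpha}2. \tag{1}$$

**Step 4: almost all early ties are good.** Fix $x\in Y$. Independently of $v$, let $\eta$ contain each coordinate independently with probability $1/32$. Put $F=\{i:v_i\le\tau\}$. When the exit is an early tie, define
$$W=\{i:t<v_i\le\tau\},\qquad \eta_0=\eta\setminus\{j\},\qquad z^*=q\oplus W\oplus\eta_0 .$$
Then $F$ is the disjoint union of $\Delta(x,q)$, $\{j\}$ and $W$. Also $z^*_j=x_j$. Call the early tie *good* if:

- (G1) $D_x(F\cup\eta)<L$;
- (G2) $W\cap\Delta(x,s)=\emptyset$;
- (G3) every secret nearest to $z^*$ agrees with $x$ at coordinate $j$.

These conditions depend only on the tuple $\omega=(x,q,j,W,\eta_0)$. Both $\Delta(x,q')$ and $\Delta(x,z^*)$ are contained in $F\cup\eta$, so (G1) implies
$$\rho(x,s)<L\quad\text{and}\quad\rho(x,c)<L\ \text{ for every secret }c\text{ nearest to }z^*. \tag{2}$$

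We bound the probability of an early tie that is not good.

*Condition (G1).* Since $\tau+1/32\le1/16$, Lemma A.1 shows that it fails with probability at most $1/32$.

*Condition (G2).* Condition on the ray up to its exit at time $t<\tau$. This determines $s$. Each remaining coordinate lies in $W$ with probability $(\tau-t)/(1-t)\le\tau$. So the probability of an early tie with $\rho(x,s)<L$ that violates (G2) is at most $L\tau$.

*Condition (G3).* Put $y=x\oplus F\oplus\eta$. For each $i\in[d]$, let $y^{(i)}$ be $y$ with coordinate $i$ reset to $x_i$. Let $B_i$ be the event that some secret nearest to $y^{(i)}$ differs from $x$ at $i$. This event is independent of $v_i$ and of whether $i\in\eta$. Since $z^*=y^{(j)}$, an early tie violating (G3) has probability at most
$$\sum_i\Pr[v_i<\tau\text{ and }B_i]=\tau\sum_i\Pr[B_i].$$

Suppose that $B_i$ holds and $y_i\ne x_i$. Then $\rho(y,H)<\rho(y^{(i)},H)$. Every secret nearest to $y$ must differ from $x$ at $i$, since otherwise it would be closer still to $y^{(i)}$. Hence all such coordinates $i$ lie in $\Delta(x,c)$ for any one secret $c$ nearest to $y$. There are at most $D_x(F\cup\eta)$ of them.

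The event $y_i\ne x_i$ is independent of $B_i$ and has probability at least $1/32$. Lemma A.1 therefore gives $\sum_i\Pr[B_i]\le32L$.

Altogether, an early tie that is not good has probability at most $1/32+33L\tau<1/8$. Let $\beta$ be the sum, over $x\in Y$, of the probability that the exit is a private good early tie. Then
$$\alpha+\beta\ \ge\ \pi(S,Y)-|Y|/8. \tag{3}$$

**Step 5: guided trials handle good early ties.** Fix a tuple $\omega=(x,q,j,W,\eta_0)$ of a private good early tie, with assigned secret $s$. Its contribution to $\beta$ is at most
$$b(\omega)=\Pr[\eta\setminus\{j\}=\eta_0]\int_0^\tau t^r(\tau-t)^{|W|}(1-\tau)^{d-1-r-|W|}\,dt .$$

Let $A=\Delta(s,q)\setminus\{j\}$, so that $|A|=r+1$. Since $\rho(q,s)=\rho(q,x)+2$, there are at least two coordinates on which $q$ agrees with $x$ but not with $s$. Fix one of them other than $j$, and call it $i$. Then $i\in A$. Moreover $A\subseteq\Delta(x,q)\cup\Delta(x,s)$, so $A\cap W=\emptyset$ by (G2).

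In a guided trial from $s$, let $E_\omega$ be the event that the following three conditions hold.

1. We have $u_i<\tau$, and the other $r$ clocks of $A$ are smaller than $u_i$. The clocks of $W$ lie in $(u_i,\tau]$. All clocks outside $A\cup W\cup\{j\}$ exceed $\tau$.
2. We have $\xi\setminus\{j\}=\eta_0$ and $z_j=x_j$.
3. The trial selects coordinate $j$.

Condition 1 has probability
$$\int_0^\tau t^r(\tau-t)^{|W|}(1-\tau)^{d-2-r-|W|}\,dt,$$
which is at least the integral in $b(\omega)$. Given the clocks, condition 2 has probability at least $\Pr[\eta\setminus\{j\}=\eta_0]/32$.

Conditions 1 and 2 force $z=z^*$. Whichever nearest secret $c$ the oracle returns, (G3) gives $c_j=x_j\ne s_j$, and (2) gives $\rho(s,c)<2L$. Condition 3 then has probability at least $1/(2L)$. Hence, against every oracle,
$$\Pr[E_\omega]\ge\frac{b(\omega)}{64L}.$$

On $E_\omega$, the ray flips $j$, then $A\setminus\{i\}$, then $i$, and so reaches $q$. It is open for $S$ by Step 1, and its step into $q$ is an entry of level 2.

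For a fixed $s$, the events $E_\omega$ are disjoint. Indeed, the first step of the ray determines $j$. Its unique entry of level 2 determines $q$, and hence $x$ and $A$. The clocks and $\xi$ then determine $W$ and $\eta_0$. Consequently,
$$\sum_{s\in S}\Pr[\text{a guided ray from }s\text{ is open for }S]\ \ge\ \frac\beta{64L}, \tag{4}$$
even if each term is minimized separately over the oracle's tie-breaking.

**Step 6: conclusion.** A trial is plain or guided with probability $1/2$ each, and $1/(128L)\ge\tau/4$. So (1) and (4) give $P(S)\ge\tau(\alpha+\beta)/4$. Now apply (3). ∎

### A.3 The upper bound

**Proof of Proposition 3.5.** Take $Y=\{x\}$ with $x\in H\setminus S$. Every exit is private, so Lemma A.2 gives $P(S)\ge7\tau/32\ge\gamma$.

Let $\mathcal S_k$ be the family of nonempty sets $S\subsetneq H$ with $P(S)<(k+1)\gamma$. A family *shatters* $X$ if every subset of $X$ equals $S\cap X$ for some member $S$. By the Sauer–Shelah lemma [Sauer, 1972], a family on $n$ points that shatters no set of size $k+1$ has at most $\sum_{i\le k}\binom ni\le(n+1)^k$ members. Suppose, for a contradiction, that $\mathcal S_k$ shatters some $X\subseteq H$ with $|X|=k+1\ge2$.

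For each $x\in X$, follow a uniformly random ray from $x$ to the first point at which another member of $X$ is at least as close as $x$. Let $h(x)$ be the lexicographically first such member. If $Y$ is an independent uniformly random subset of $X$, then $\Pr[x\in Y,\ h(x)\notin Y]=1/4$. So some fixed $Y\subseteq X$ satisfies
$$\sum_{x\in Y}\Pr[h(x)\notin Y]\ge|X|/4 .$$

Choose $S\in\mathcal S_k$ with $S\cap X=X\setminus Y$. If $x\in Y$ and $h(x)\notin Y$, then $h(x)\in S$. The exit of $x$ then occurs no later than the step that defines $h(x)$. Before that step $x$ is the unique nearest point of $X$, so the exit is private.

Thus $\pi(S,Y)\ge|X|/4$. Lemma A.2 gives $P(S)\ge\tau|X|/32=(k+1)\gamma$, a contradiction. ∎

**Proof of Theorem 3.4.** There are at most $nK$ trials. Each uses at most one query for guidance and two for the final pass of the inner loop. Every other pass finds a new secret. The total is at most $1+3nK+2(n-1)$ queries. Checkpoints are found by evaluating $g_S$ at the $d+1$ points of a ray, which takes polynomial time.

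By part 1 of Lemma 3.3, a ray is closed for the current set when its inner loop ends. By part 2, it remains closed for the output set.

Fix a nonempty $S\subsetneq H$. If RRA returns $S$, then it has run $K$ trials from every $s\in S$, and each produced a ray closed for $S$. Conditionally on any history, a trial from $s$ does so with probability at most $1-p_s(S)\le e^{-p_s(S)}$. Hence the product of
$$e^{p_s(S)}\cdot\mathbf 1[\text{the ray is closed for }S],$$
taken over the trials run so far from points $s\in S$, is a nonnegative supermartingale with initial value 1. By Markov's inequality, RRA returns $S$ with probability at most $e^{-KP(S)}$.

Group the sets $S$ by the integer $k\ge1$ for which $k\gamma\le P(S)<(k+1)\gamma$. By Proposition 3.5, the failure probability is at most
$$\sum_{k\ge1}(n+1)^ke^{-K\gamma k}\le\sum_{k\ge1}(\delta/2)^k\le\delta .\qquad∎$$

### A.4 Lower bounds and extensions

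**Proof of Proposition 4.1.** For every $\ell\ge1$ there is a set $C\subseteq\{0,1\}^\ell$ with $|C|\le2^{\ell+1}/\ell$ such that every point is within distance one of $C$. To obtain it, take the Hamming code of the largest length $2^a-1\le\ell$ and leave the other coordinates free.

Choose the largest $\ell\le d$ with $2^{\ell+1}/\ell\le n-1$. Either $\ell=d$, or $2^\ell>(n-1)(\ell+1)/4$ and hence $2^\ell=\Omega(n\log n)$. In both cases $2^\ell\ge2n$ for large $n$. Enlarge $C$ to exactly $n-1$ points. Let $H=C\cup\{x\}$ with $x$ uniform in $\{0,1\}^\ell\setminus C$, and pad all secrets with zeros to length $d$.

Unless the first $\ell$ bits of a query equal $x$, the lexicographically first nearest point of $C$ is a valid answer, and the oracle returns it. Fix the algorithm's coins and consider its first $T$ queries when all answers are given in this way. It can succeed only if $x$ is the prefix of one of these queries or is its final guess. Its success probability is therefore at most $(T+1)/2^{\ell-1}$. ∎

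**Proof of Corollary 4.2.** Set $N=|S|+1$. Simulate $\lceil\gamma^{-1}\ln(1/\delta)\rceil$ trials from each $s\in S$, answering each guidance query with its lexicographically first nearest point in $S$. List all guidance queries and all $S$-checkpoints.

Fix $x\notin S$. Consider the oracle for $H=S\cup\{x\}$ that gives the simulated answer whenever that answer is valid. By Proposition 3.5, the trials run against this oracle produce a ray open for $S$ with probability at least $1-\delta$.

Suppose that this happens. If some simulated answer was invalid, the corresponding guidance query is strictly closer to $x$ than to $S$. Otherwise the two runs coincide, and Lemma 3.3 provides a listed checkpoint with this property. ∎

**Proof of Corollary 4.3.** For part 1, proceed in stages $i=1,2,\dots$, with $N_i=2^i$ and $\delta_i=\delta/2^{i+1}$. In stage $i$, run RRA with these parameters, and abandon the stage as soon as it finds more than $N_i$ secrets. If it returns a set $S$, query a fresh list from Corollary 4.2 with error $\delta_i$. Stop if all answers lie in $S$.

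An incomplete set is accepted in some stage with probability at most $\sum_i\delta_i=\delta/2$. The first stage with $N_i\ge n$ fails to return $H$ with probability at most $\delta/4$. Up to that stage, the costs $O(N_i\log N_i\log(N_i/\delta))$ sum to the stated bound.

For part 2, start with one arbitrary query. Maintain the set $S$ of known secrets and the set $U$ of points neither found nor excluded. Apply Corollary 4.2 with $\delta=1/2$ and average over $U$. Some point $q$ satisfies $\rho(q,x)<\rho(q,S)$ for an $\Omega(1/(n\log n))$ fraction of the points $x\in U$.

Query a point that maximizes this fraction. Either the answer is new, which happens fewer than $n$ times, or all these points $x$ are excluded. Since $|U|\le2^d$ initially, $U$ is empty after $O(nd\log n)$ queries, and then $S=H$. ∎

**Proof of Proposition 4.4.** View points as subsets of $[d]$. Answer each query with the nearer of $\emptyset$ and $[d]$. For a query $q$, put $a_j=1$ if $j\in q$ and $a_j=-1$ otherwise. Write $a(x)=\sum_{j\in x}a_j$ and $b=a([d])$. Since $\rho(q,x)=|q|-a(x)$, the answer is valid for $\{\emptyset,[d],x\}$ exactly when $a(x)\le\max\{0,b\}$.

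Obtain $a'$ from $a$ by setting to zero $|b|$ entries that have the sign of $b$. Then $a'([d])=0$ and $a(x)\le a'(x)+\max\{0,b\}$. After $T$ queries, the vectors $a'$ are the rows of a matrix whose $d$ columns lie in $\{-1,0,1\}^T$ and sum to zero.

The Steinitz lemma [Grinberg and Sevastyanov, 1980] states that, for any norm on $\mathbb R^T$, vectors of norm at most one with zero sum can be ordered so that all partial sums have norm at most $T$. Apply it to the columns, with the maximum norm.

If $d>(2T+1)^T$, two of the $d$ nonempty partial sums coincide. This yields a nonempty proper subset $x\subset[d]$ whose columns sum to zero, and the columns of its complement also sum to zero. Both $\{\emptyset,[d],x\}$ and $\{\emptyset,[d],[d]\setminus x\}$ are then consistent with all answers. A correct algorithm therefore needs $(2T+1)^T\ge d$, which gives $T=\Omega(\log d/\log\log d)$. ∎
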